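# LINEAR COMPLEMENTARITY PROBLEMS AS LINEAR PROGRAMS: A PROOF WITHOUT DUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mangasarian proved that a linear complementarity problem with arbitrary real data is solvable if and only if an associated linear program is solvable for a cost vector satisfying certain conditions, and that every solution of such a program solves the complementarity problem. We give a short direct proof of this theorem. Under his conditions, an explicit direction lowers the cost at any feasible point that is not complementary. Conversely, any complementary point yields explicit matrices of rank at most one that satisfy the conditions. The proof uses no duality theorem, no theorem of the alternative and no property of vertices.

## 1. INTRODUCTION

Let $M\in R^{n\times n}$ and $q\in R^n$ be given. The linear complementarity problem asks for an $x\in R^n$ with

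$$Mx+q\ge 0,\qquad x\ge 0,\qquad x^T(Mx+q)=0. \tag{1}$$

For $p\in R^n$, we compare it with the linear program

$$\text{minimize } p^Tx\quad\text{subject to}\quad Mx+q\ge0,\quad x\ge0. \tag{2}$$

Mangasarian [8, Theorem 1] characterized the solvability of (1) by that of (2), under conditions on $p$ that make every solution of (2) a solution of (1). His proof rewrites (1) as a concave minimization problem, applies a theorem of Rockafellar to obtain a solution at a vertex, and constructs a cost that exposes this vertex. It then passes to the optimality conditions for (2) and its dual, applies Motzkin's theorem of the alternative once for each index, and assembles the multipliers into matrices. Our purpose is to prove the same theorem, with the same conditions, using none of these tools.

Pang [10], Mangasarian [9] and Al-Khayyal [2] later improved or simplified the characterization. The closest of these works is [9]. Its simplest condition is the case $Y_1=sc^T$, $Y_2=rc^T$, $d>0$ of (6) below, and that condition is shown to be necessary when (1) has a nondegenerate vertex solution. A short proof is also known for hidden $Z$-matrices, which were introduced in [7] and correspond to $c=0$, $Y_1=Y_2=0$. It rests on the dual program and complementary slackness; see [6, Proposition 4.1]. Recently AlAli, Jiang and Peng [1, Theorem 2.1] gave a different characterization, in terms of one primal-dual optimal pair. Theorem 1 below covers all data satisfying (6) and all solutions of (2), with no nondegeneracy assumption.

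Two earlier ideas enter our proof. The first is the classical observation that, when $M$ is a $Z$-matrix, a coordinate that violates complementarity can be lowered without losing feasibility [4, Section 3.11]. It underlies the least-element interpretation of Mangasarian's results by Cottle and Pang [3]. The second is to take a sum of active constraints as the cost, as in [8, Proposition 1]. Our contribution is the direction (4) together with the identity (7), which extend the first idea to all of (6). We know of no earlier proof of the full theorem that avoids both duality and theorems of the alternative. We have consulted [2,3,9,10] only in abstract, however, so our comparison is with the results announced there. In particular we claim no priority for the explicit matrices (8).

Section 2 describes the feasible direction (Lemma 1), and Section 3 proves the characterization (Theorem 1). These two sections form the entire proof and rely on no outside result. Section 4 adds a version for a prescribed cost, and Section 5 illustrates the constructions.

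As in [8], $Z$ is the class of real square matrices whose off-diagonal entries are nonpositive; the diagonal is unrestricted. Inequalities are componentwise, $e$ is the vector of ones, and $e^i$ is the $i$-th unit vector.

## 2. PRELIMINARIES

Problems (1) and (2) share the feasible set

$$S=\{x \mid Mx+q\ge0,\ x\ge0\}. \tag{3}$$

We write $w=Mx+q$ throughout. A point $x\in S$ fails to solve (1) exactly when $x_i>0$ and $w_i>0$ for some $i$. The following lemma provides a feasible direction at such a point.

**Lemma 1** Let $Z_1,Z_2\in Z$ and $c\in R^n$ satisfy $MZ_1=Z_2+qc^T$. Let $x\in S$ have $x_i>0$ and $w_i>0$, and put

$$h=(Z_1+xc^T)e^i. \tag{4}$$

Then $x-th\in S$ for all sufficiently small $t>0$.

**Proof** Since $Mh=(Z_2+wc^T)e^i$, we have

$$x-th=(1-tc_i)x-tZ_1e^i,\qquad M(x-th)+q=(1-tc_i)w-tZ_2e^i. \tag{5}$$

For small $t>0$, the $i$-th components of these two vectors are positive because $x_i,w_i>0$. Their other components are nonnegative because $1-tc_i\ge0$ and $Z_1,Z_2\in Z$. $\square$

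## 3. PRINCIPAL RESULT

We state the theorem with the conditions and labels of [8], writing (6e) componentwise.

**Theorem 1** (Mangasarian [8]) Problem (1) is solvable if and only if (2) is solvable for some $p\in R^n$ for which there exist $r,s,c,d\in R^n$ and $Z_1,Z_2,Y_1,Y_2\in R^{n\times n}$ with

$$p=r+M^Ts,\qquad r,s\ge0, \tag{6a}$$

$$MZ_1=Z_2+qc^T, \tag{6b}$$

$$M^T(Y_1-sc^T)+(Y_2-rc^T)=0, \tag{6c}$$

$$r^TZ_1+s^TZ_2-q^T(Y_1-sc^T)=d^T, \tag{6d}$$

$$d_i+(Y_1)_{ii}+(Y_2)_{ii}>0,\qquad i=1,\dots,n, \tag{6e}$$

$$Z_1,Z_2\in Z,\qquad Y_1,Y_2,c,d\ge0. \tag{6f}$$

Moreover, for every $p$ that satisfies (6), all solutions of (2) solve (1).

**Proof** *Sufficiency and the last assertion.* Assume (6). By (6a) and (6b), conditions (6c) and (6d) read

$$pc^T=M^TY_1+Y_2,\qquad p^TZ_1=d^T+q^TY_1.$$

Multiply the first equation on the left by $x^T$ and add the second. This gives, for every $x$,

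$$p^T(Z_1+xc^T)=d^T+w^TY_1+x^TY_2. \tag{7}$$

Suppose that $x\in S$ does not solve (1). Choose $i$ with $x_i,w_i>0$, and define $h$ by (4). The $i$-th component of (7), together with (6f) and (6e), gives

$$p^Th\ \ge\ d_i+w_i(Y_1)_{ii}+x_i(Y_2)_{ii}\ >\ 0.$$

By Lemma 1, for small $t>0$ the point $x-th$ is feasible, and it costs less than $x$. So $x$ does not solve (2). Hence every solution of (2) solves (1).

*Necessity.* Let $\bar x$ solve (1), and let $\bar w=M\bar x+q$. Put $r_i=1$ if $\bar x_i=0$ and $r_i=0$ otherwise, and put $s=e-r$, $p=r+M^Ts$. Then (6a) holds, and $r^T\bar x=s^T\bar w=0$ by complementarity. For $x\in S$,

$$p^Tx+s^Tq=r^Tx+s^Tw\ge0,$$

with equality at $\bar x$. Thus $\bar x$ solves (2). Now take

$$c=e,\quad d=0,\quad Z_1=-\bar xe^T,\quad Z_2=-\bar we^T,\quad Y_1=se^T,\quad Y_2=re^T. \tag{8}$$

Condition (6b) follows from $-M\bar x=-\bar w+q$. Both parentheses in (6c) vanish. Condition (6d) reduces to $r^T\bar x+s^T\bar w=0$, and (6e) reduces to $r+s>0$. Finally, (6f) holds because $\bar x,\bar w,r,s\ge0$. $\square$

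**Remark 1** The term $xc^T$ in (4) does two jobs. It turns $q$ into $w$ in (6b), which gives feasibility in (5). It also turns $q$ into $w$ in the expression for $p^TZ_1$, which makes every term on the right of (7) nonnegative on $S$. When $M\in Z$ and we take $Z_1=I$, $Z_2=M$, $c=0$, the direction is $h=e^i$, and Lemma 1 is the classical step recalled in the introduction.

## 4. AN EXTENSION

The matrices (8) also serve when the cost is prescribed in advance. The resulting statement is not part of Theorem 1, although it is implicit in the chain of equivalences in [8].

For this section only, we use the strict complementarity theorem of Goldman and Tucker [5]. It states that if (2) is solvable, then there are a solution $\bar x$, with $\bar w=M\bar x+q$, and vectors $r,s\ge0$ such that

$$p=r+M^Ts,\qquad r^T\bar x=s^T\bar w=0,\qquad \bar x+r>0,\qquad \bar w+s>0. \tag{9}$$

**Corollary 1** Let (2) be solvable for a given $p$. Then all solutions of (2) solve (1) if and only if $p$ satisfies (6). In that case the data in (6) may be chosen in the form (8).

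**Proof** The "if" part is contained in Theorem 1. For the converse, take $\bar x,r,s$ as in (9). Since $\bar x$ solves (1), for each $i$ one of $\bar x_i,\bar w_i$ is zero, so $r+s>0$. The verification of (6) following (8) used only (6a), $\bar x\in S$, $r^T\bar x=s^T\bar w=0$ and $r+s>0$. It therefore applies unchanged. $\square$

## 5. NUMERICAL EXAMPLES

The two problems below are taken from [8, Section 5]. Each illustrates one half of the proof.

**Example 1** Let

$$M=\begin{pmatrix}0&3&4\\1&-1&0\\0&-1&-3\end{pmatrix},\qquad q=\begin{pmatrix}-2\\0\\1\end{pmatrix}.$$

Conditions (6) hold with $p=c=s=e$, $r=d=0$, $Z_1=-I$, $Z_2=-M-qe^T$, $Y_1=ee^T$ and $Y_2=0$. The feasible point $x=(1,1,0)^T$ has $w=(1,0,0)^T$, so complementarity fails at $i=1$. Formula (4) gives $h=(0,1,0)^T$, and

$$x-th=(1,\,1-t,\,0)^T,\qquad M(x-th)+q=(1-3t,\,t,\,t)^T.$$

The step is feasible for $0\le t\le 1/3$. It lowers the cost at the rate $p^Th=e^Tw=1$, in agreement with (7).

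**Example 2** Let

$$M=\begin{pmatrix}-1&1\\2&-1\end{pmatrix},\qquad q=\begin{pmatrix}1\\-1\end{pmatrix},$$

an example that [8] attributes to Ponstein. The solution $\bar x=(1,0)^T$ of (1) has $\bar w=(0,1)^T$. The necessity argument gives $r=(0,1)^T$, $s=(1,0)^T$ and

$$p=\begin{pmatrix}-1\\2\end{pmatrix},\qquad Z_1=\begin{pmatrix}-1&-1\\0&0\end{pmatrix},\qquad Z_2=\begin{pmatrix}0&0\\-1&-1\end{pmatrix}.$$

This is the cost vector used in [8].

## REFERENCES

1. W. AlAli, X. Jiang & J. Peng: "A relaxation and rectification (ReCR) framework for systems with linear and complementary constraints: theoretical foundation, algorithms and numerical experiments," arXiv:2606.28563, 2026.
2. F. A. Al-Khayyal: "Necessary and sufficient conditions for the existence of complementary solutions and characterizations of the matrix classes $Q$ and $Q_0$," *Math. Programming* 51, 1991, 247-255.
3. R. W. Cottle & J.-S. Pang: "A least-element theory of solving linear complementarity problems as linear programs," *Math. Oper. Res.* 3, 1978, 155-170.
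4. R. W. Cottle, J.-S. Pang & R. E. Stone: "The linear complementarity problem," Academic Press, Boston, 1992.
5. A. J. Goldman & A. W. Tucker: "Theory of linear programming," in "Linear inequalities and related systems," H. W. Kuhn & A. W. Tucker (eds), Princeton University Press, Princeton, 1956, 53-97.
6. L. Klaus: "A strongly polynomial reduction for linear programs over grids," arXiv:1405.1827, 2014.
7. O. L. Mangasarian: "Linear complementarity problems solvable by a single linear program," *Math. Programming* 10, 1976, 263-270.
8. O. L. Mangasarian: "Characterization of linear complementarity problems as linear programs," Computer Sciences Technical Report 271, University of Wisconsin, Madison, May 1976; *Math. Programming Study* 7, 1978, 74-87. Numbering refers to the report.
9. O. L. Mangasarian: "Simplified characterizations of linear complementarity problems solvable as linear programs," *Math. Oper. Res.* 4, 1979, 268-273.
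10. J.-S. Pang: "A note on an open problem in linear complementarity," *Math. Programming* 13, 1977, 360-363.
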